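# Strong Convergence of the Mann Iteration Process for Solvable Groups of Affine Isometries

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask when the Mann iteration with asymptotically left invariant means converges strongly if the underlying semigroup is a group. We consider groups of affine isometries of a weakly compact convex subset of a Banach space, and coefficients with $\sum(1-\alpha_n)=\infty$. We first give a bound for the limiting error, which is the exact worst case when the group is countable and amenable and $\liminf\alpha_n=0$. We deduce that the iterates converge strongly for every virtually solvable group, although the means themselves may converge only weakly. On the other hand, every countable amenable group without mixed identities has an action and parameters for which strong convergence fails. For a certain finitely generated simple amenable group it fails in a Hilbert space, with suitable means, whatever the coefficients are.

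2020 *Mathematics Subject Classification.* Primary 47H20, 47J26; Secondary 43A07, 47A35.

*Key words and phrases.* Mann iteration, strong convergence, invariant mean, solvable group, strongly exposed point.

**1. Introduction.** Let $\{T(s):s\in S\}$ be a semigroup of nonexpansive mappings on a closed convex subset $C$ of a Hilbert space, with a common fixed point. A mean $\mu$ on $S$ defines an average $T_\mu$ of these mappings. Building on the process of Mann [16], Atsushiba and Takahashi [2] introduced the iteration

$$x_1=x\in C,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{\mu_n}x_n\quad(n\ge1).\tag{1}$$

They proved weak convergence to a common fixed point when $\sup\alpha_n<1$ and the means are asymptotically left invariant in norm. They obtained strong convergence when, in addition, the ranges of the mappings lie in one compact set. For Banach spaces, see [1] and Suzuki [19], whose strong convergence theorem concerns commutative semigroups on compact sets. For a single mapping, strong convergence of the classical Mann iterates holds in the linear case [7] and can fail in the nonlinear case [10].

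Now let $S$ be a group. On their common range the mappings are then affine isometries, so nonlinearity is no longer an obstacle. *Does* (1) *converge strongly in this case, without norm compactness?*

The closest earlier work appears to be that of Björklund and Fish [3], which concerns uniterated averages. The usual mean ergodic theorem for $T_{\mu_n}x$ uses right invariance, whereas (1) assumes left invariance. They showed that averages of a unitary representation over left Følner sets need not converge strongly. They also showed that these averages do converge strongly for countable groups with no ICC quotient, such as virtually nilpotent groups. (A nontrivial group is ICC if all its nontrivial conjugacy classes are infinite.)

In this paper we answer the question for affine isometries of weakly compact convex sets in arbitrary Banach spaces. For each such action of a countable amenable group, we find the worst limiting error and a necessary and sufficient condition for strong convergence (Theorems 3.3 and 3.4). We prove strong convergence for all virtually solvable groups (Theorem 4.2), and we give two negative results (Theorems 5.1 and 5.3). The iterates and the means turn out to behave independently: either of $\{x_n\}$ and $\{T_{\mu_n}x\}$ can converge strongly while the other does not.

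Our proof combines a backward sequence of functionals, as in the zero-two laws of Derriennic [6], with small slices of weakly compact sets, as in the proof of Ryll-Nardzewski's theorem by Namioka and Asplund [18]. The algebraic step is a metric analogue of an argument of Wiegold [20] on transitive permutation groups.

**2. Preliminaries.** Let $E$ be a real Banach space and let $G$ be a group with identity $e$. Unless stated otherwise, $C$ is a nonempty weakly compact convex subset of $E$ with diameter $\Delta$, and $\mathcal S=\{T(s):s\in G\}$ is an *affine isometry group* on $C$. This means that each $T(s):C\to C$ is an affine isometry, $T(st)=T(s)T(t)$ and $T(e)=I$. Such mappings are weakly continuous. Their common fixed point set is $F(\mathcal S)$.

On the space $B(G)$ of bounded real functions put $(l_su)(t)=u(st)$ and $(r_su)(t)=u(ts)$. Fix a subspace $D$ of $B(G)$ which is invariant under all $l_s$ and contains the constants and the functions $t\mapsto\langle T(t)x,x^*\rangle$, where $x\in C$ and $x^*\in E^*$. A *mean* is a linear functional $\mu$ on $D$ with $\inf u\le\mu(u)\le\sup u$. It determines a point $T_\mu x\in\overline{\rm co}\{T(t)x:t\in G\}$ by

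$$\langle T_\mu x,x^*\rangle=\mu_t\langle T(t)x,x^*\rangle .$$

The mapping $T_\mu$ is affine and nonexpansive, and it fixes $F(\mathcal S)$. A sequence of means is *left regular* if $\|\mu_n-l_s^*\mu_n\|\to0$ for each $s\in G$.

A *finite mean* is a finitely supported probability on $G$, regarded as a mean on $B(G)$. For finite means we have $T_{\lambda*\mu}=T_\lambda T_\mu$ and $l_s^*\mu=\delta_s*\mu$. A left regular sequence of finite means is *regular* if also $\|\mu_n-\mu_n*\delta_s\|\to0$ for each $s$. Every countable amenable group has such a sequence: convolve the uniform means on left Følner sets $F_n$ with those on $F_n^{-1}$.

We always assume that

$$0\le\alpha_n\le1\quad\text{and}\quad\sum_{n=1}^\infty(1-\alpha_n)=\infty,\tag{2}$$

and we write $T_n=\alpha_nI+(1-\alpha_n)T_{\mu_n}$. By (2), $\prod_{k\ge n}\alpha_k=0$ for every $n$.

We use Krein's theorem that the closed convex hull of a weakly compact set is weakly compact, and the following results.

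(A) (Ryll-Nardzewski; see [18].) A group of affine isometries of a nonempty weakly compact convex set has a common fixed point.

(B) (Lindenstrauss and Troyanski; see [4].) A nonempty weakly compact convex set $K$ in a Banach space is the closed convex hull of its strongly exposed points. Here $f\in K$ is *strongly exposed* if some continuous linear functional $\Phi$ attains its maximum on $K$ at $f$, and $h_n\in K$, $\Phi(h_n)\to\Phi(f)$ imply $\|h_n-f\|\to0$.

(C) (Grothendieck [11].) A bounded, pointwise compact set of continuous functions on a compact space is weakly compact. The right translates of $u\in B(G)$ form a relatively weakly compact set if the two iterated limits of $u(s_it_j)$ agree whenever both exist.

Fix $p\in F(\mathcal S)$. Let $L$ be the set of affine functions $f:C\to\mathbb R$ with $f(p)=0$ and $|f(y)-f(z)|\le\|y-z\|$. By the Hahn–Banach theorem, these are the functions $\langle\,\cdot-p,x^*\rangle$ with $\|x^*\|\le1$. We regard $L$ as a subset of the space of weakly continuous functions on $C$, with the supremum norm. It is convex, and it is weakly compact by (C). The formula

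$$f\cdot s=f\circ T(s)$$

defines a right action of $G$ on $L$ by affine isometries.

A continuous linear functional $\Phi$ on this function space is a signed Radon measure on $C$. Taking barycenters of its positive and negative parts, we find $b,c\ge0$ and $y,z\in C$ with $\Phi(f)=bf(y)-cf(z)$ for all $f\in L$. So, for $f\in L$ and $g\in G$, the function $s\mapsto\Phi(f\cdot sg)$ belongs to $D$, and

$$\Phi\big((f\circ T_\mu)\cdot g\big)=\mu_s\,\Phi(f\cdot sg).\tag{3}$$

In particular, $f\circ T_\mu\in\overline{\rm co}(f\cdot G)$ by the separation theorem.

The following standard argument identifies the only possible limit of (1).

**Lemma 2.1.** *For each $x\in C$, the set $C_x=\overline{\rm co}\{T(s)x:s\in G\}$ contains exactly one common fixed point $Px$. If $\{\mu_n\}$ is left regular, the iterates* (1) *converge weakly to $Px$.*

**Proof.** Existence follows from (A). Let $q,q'\in C_x\cap F(\mathcal S)$ and $f\in L$. By (A), there is an invariant $h\in\overline{\rm co}(f\cdot G)$. It is constant on $C_x$ and agrees with $f$ on $F(\mathcal S)$. Hence $f(q)=f(q')$ for all $f\in L$, so $q=q'$.

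For $s\in G$ we have $T(s)T_\mu=T_{l_s^*\mu}$, and therefore

$$\|T(s)x_{n+1}-x_{n+1}\|\le\alpha_n\|T(s)x_n-x_n\|+(1-\alpha_n)\Delta\|\mu_n-l_s^*\mu_n\|.$$

By (2), $\|T(s)x_n-x_n\|\to0$. Thus every weak cluster point of $\{x_n\}$ lies in $C_x\cap F(\mathcal S)$. □

Let $G$ act on the right by isometries of a pseudometric space $(M,d)$. We say that an orbit *has almost fixed points* if, for each finite $Q\subset G$ and $\varepsilon>0$, it contains a point $y$ with $d(y\cdot t,y)<\varepsilon$ for all $t\in Q$. Put

$$Z=\{f\in L: f\cdot G\text{ has almost fixed points}\},\qquad \rho(x)=\sup_{f\in Z}\big(f(x)-f(Px)\big).$$

Note that $0\in Z=-Z$. If every $f\in Z$ is invariant, then $\rho=0$.

**3. The limiting error of the iterates.** The sequence $\|x_n-Px\|$ is nonincreasing. We first express its limit by means of $L$.

**Lemma 3.1.** *Let $\{x_n\}$ be given by* (1). *There are $f_n\in L$ such that $f_n=f_{n+1}\circ T_n$ for every $n$ and*

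$$f_1(x)-f_1(Px)=\lim_{n\to\infty}\|x_n-Px\|.$$

**Proof.** Choose $h_k\in L$ with $h_k(x_k)-h_k(Px)=\|x_k-Px\|$. For $n<k$ put $f_{n,k}=h_k\circ T_{k-1}\circ\cdots\circ T_n\in L$. Let $f_n$ be the pointwise limit of $f_{n,k}$ along a fixed free ultrafilter on the indices $k$. The relations $f_{n,k}=f_{n+1,k}\circ T_n$ and $f_{1,k}(x)-f_{1,k}(Px)=\|x_k-Px\|$ pass to the limit. □

The next lemma is the main step.

**Lemma 3.2.** *Let $\{\mu_n\}$ be left regular and let $f_n\in L$ satisfy $f_n=f_{n+1}\circ T_n$ for every $n$. Then $f_1\in\overline{\rm co}\,Z$.*

**Proof.** Put $K_n=\overline{\rm co}(f_n\cdot G)$. We have

$$f_n=\alpha_nf_{n+1}+(1-\alpha_n)f_{n+1}\circ T_{\mu_n}\in K_{n+1}.\tag{4}$$

Since $K_{n+1}$ is invariant, $K_n\subset K_{n+1}$. Hence the closure $K$ of $\bigcup_nK_n$ is a weakly compact convex subset of $L$ containing $f_1$. By (B), it suffices to show that each strongly exposed point $f$ of $K$ belongs to $Z$.

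Let $\Phi$ strongly expose $f$. Put $\gamma(h)=\Phi(f)-\Phi(h)$ and $\kappa=\sup_K\gamma$, so that $0\le\gamma\le\kappa$ on $K$. Fix $\varepsilon>0$ and a finite set $Q\subset G$ containing $e$. There is $\delta>0$ such that

$$h\in K,\quad\gamma(h)<\delta\quad\Longrightarrow\quad\|h-f\|<\varepsilon.\tag{5}$$

Put $\eta=\delta/(2|Q|)$. The numbers $\inf_{g\in G}\gamma(f_n\cdot g)=\inf_{K_n}\gamma$ decrease to $0$. So we can choose $n$ and $g\in G$ with

$$\gamma(f_n\cdot g)<\eta\quad\text{and}\quad\kappa\|\mu_k-l_t^*\mu_k\|<\eta\quad(k\ge n,\ t\in Q).\tag{6}$$

Define $u_k\in D$ by $u_k(s)=\gamma(f_{k+1}\cdot sg)$. Then $0\le u_k\le\kappa$, and (3) and (4) give

$$\gamma(f_k\cdot g)=\alpha_k\gamma(f_{k+1}\cdot g)+(1-\alpha_k)\mu_k(u_k).$$

If $\mu_k(u_k)\ge\eta$ for all $k\ge n$, iterating this identity yields $\gamma(f_n\cdot g)\ge(1-\alpha_n\cdots\alpha_N)\eta$ for all $N\geq n$. This contradicts (2) and (6). Thus $\mu_k(u_k)<\eta$ for some $k\ge n$. By (6),

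$$\mu_k\Big(\sum_{t\in Q}l_tu_k\Big)<2|Q|\eta=\delta.$$

Hence there is a single $s\in G$ with $u_k(ts)<\delta$ for all $t\in Q$. By (5), $\|f_{k+1}\cdot tsg-f\|<\varepsilon$ for these $t$.

Put $h=f\cdot(sg)^{-1}$. Then $\|f_{k+1}\cdot t-h\|<\varepsilon$ for all $t\in Q$, including $t=e$. Therefore

$$\|h\cdot t-h\|\le\|h-f_{k+1}\|+\|f_{k+1}\cdot t-h\|<2\varepsilon\quad(t\in Q).$$

Since $h\in f\cdot G$, we conclude that $f\in Z$. □

We can now determine the worst limiting error.

**Theorem 3.3.** *Let $\mathcal S$ be an affine isometry group on a weakly compact convex set $C$, let $x\in C$, and let $\{\alpha_n\}$ satisfy* (2).

(i) *For every left regular sequence of means, the iterates* (1) *satisfy*

$$\lim_{n\to\infty}\|x_n-Px\|\le\rho(x).$$

(ii) *If $G$ is countable and amenable and $\liminf\alpha_n=0$, then the supremum of this limit over all regular sequences of finite means equals $\rho(x)$.*

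**Proof.** Part (i) follows from Lemmas 3.1 and 3.2.

For (ii), fix $f\in Z$ and $\varepsilon>0$. Let $\{\lambda_k\}_{k\ge1}$ be a regular sequence of finite means. Choose integers $0=n_0<n_1<\cdots$, and then numbers $\varepsilon_k>0$, such that

$$\sum_{k\ge1}\big(2\Delta\alpha_{n_k}+(n_{k+1}-n_k+1)\varepsilon_k\big)<\varepsilon.$$

Since $f\in Z$, there are $h_k\in f\cdot G$ with $\|h_k\circ T_{\lambda_k}-h_k\|\le\varepsilon_k$. Set $h_0=f$, $\lambda_0=\delta_e$ and $\varepsilon_0=0$. Choose $g_k\in G$ with $h_k\cdot g_k=h_{k-1}$, and define

$$\mu_{n_k}=\lambda_k*\delta_{g_k}*\lambda_{k-1}\quad(k\ge1),\qquad\mu_n=\lambda_k\quad(n_k<n<n_{k+1}).$$

This sequence is regular. Put $f_n=h_k$ for $n_k<n\le n_{k+1}$.

For $n_k<n<n_{k+1}$ we have $\|f_{n+1}\circ T_n-f_n\|\le\varepsilon_k$. For $n=n_k$ the same norm is at most

$$\alpha_n\|h_k-h_{k-1}\|+\|h_k\circ T_{\lambda_k}T(g_k)T_{\lambda_{k-1}}-h_{k-1}\|\le2\Delta\alpha_n+\varepsilon_k+\varepsilon_{k-1}.$$

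Hence $\sum_n|f_{n+1}(x_{n+1})-f_n(x_n)|<\varepsilon$. Since $f_1=f$ and $f_n(Px)=f(Px)$, we obtain

$$\|x_n-Px\|\ge f_n(x_n)-f_n(Px)\ge f(x)-f(Px)-\varepsilon$$

for every $n$. □

**Theorem 3.4.** *Let $G$ be countable and amenable, and let $\mathcal S$ be an affine isometry group on a weakly compact convex set $C$. The following are equivalent.*

(a) *The iterates* (1) *converge strongly for all $x\in C$, all left regular sequences of means and all coefficients satisfying* (2).

(b) *They converge strongly for all $x\in C$ and all regular sequences of finite means when $\alpha_n\equiv0$.*

(c) *Every $f\in L$ whose orbit has almost fixed points is invariant.*

**Proof.** Theorem 3.3(i) shows that (c) implies (a), and (a) implies (b). Suppose that $f\in Z$ and $f(T(s)y)\ne f(y)$. Since $PT(s)y=Py$, one of the points $x=y$ and $x=T(s)y$ has $f(x)\ne f(Px)$. Then $\rho(x)>0$, so (b) fails by Theorem 3.3(ii) and Lemma 2.1. □

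For a group of orthogonal operators on the unit ball of a Hilbert space, $L$ can be identified with that ball. Condition (c) then says that an orbit which has almost fixed points consists of one point.

**4. Strong convergence theorems.** We say that $G$ has *property* (W) if, whenever it acts transitively by isometries on a pseudometric space $(M,d)$ with almost fixed points, we have $d=0$.

A group is an *FC-group* if all its conjugacy classes are finite. It is *FC-solvable* if it has a finite subnormal series whose factors are FC-groups. Abelian groups and finite groups are FC-groups, so virtually solvable groups are FC-solvable.

**Lemma 4.1.** *Every FC-group has property* (W). *If a normal subgroup $N$ of $G$ and the quotient $G/N$ have property* (W), *then so does $G$. Hence every FC-solvable group has property* (W).

**Proof.** Let $G$ act transitively on $(M,d)$ with almost fixed points.

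Suppose that $G$ is an FC-group. Fix $y\in M$, $t\in G$ and $\varepsilon>0$. Some point $y\cdot g$ is moved less than $\varepsilon$ by every conjugate of $t$. Using the conjugate $g^{-1}tg$, we get

$$d(y\cdot t,y)=d(y\cdot tg,y\cdot g)<\varepsilon.$$

Thus $d=0$.

For the second assertion, put $d_N(y,z)=\inf_{a\in N}d(y\cdot a,z)$. This defines a pseudometric on the set of $N$-orbits. Since $N$ is normal, $G/N$ acts on that set transitively and isometrically. The action has almost fixed points because $d_N\le d$. So $d_N=0$, which means that each $N$-orbit is dense in $M$.

The functions $y\mapsto d(y\cdot a,y)$ are continuous, so each $N$-orbit has almost fixed points for $N$. It therefore has diameter zero, and density gives $d=0$. The last assertion follows by induction on the length of the series. □

**Theorem 4.2.** *Let $G$ have property* (W); *for instance, let $G$ be virtually solvable. Let $\{T(s):s\in G\}$ be an affine isometry group on a weakly compact convex subset $C$ of a Banach space. Suppose that $\{\mu_n\}$ is left regular and $\{\alpha_n\}$ satisfies* (2). *Then, for every $x\in C$, the iterates* (1) *converge strongly to $Px$.*

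**Proof.** Property (W), applied to the orbit $f\cdot G$, shows that each $f\in Z$ is invariant. So $\rho(x)=0$, and Theorem 3.3(i) applies. □

For positive coefficients, the divergence condition in (2) is necessary. Indeed, for $\{I,-I\}$ with the uniform mean, $x_{n+1}=\alpha_1\cdots\alpha_nx$.

Our first corollary covers the setting of [2, Theorem 3.4] when the semigroup is an FC-solvable group. It assumes neither that the mappings are affine nor that $T(e)=I$.

**Corollary 4.3.** *Let $C$ be a closed convex subset of a strictly convex reflexive Banach space and let $G$ be FC-solvable. Let $T(s):C\to C$, $s\in G$, be nonexpansive mappings with $T(st)=T(s)T(t)$ and with a common fixed point. Define $D$ and $T_\mu$ as in Section* 2. *If $\{\mu_n\}$ is left regular and* (2) *holds, then the iterates* (1) *converge strongly to a common fixed point.*

**Proof.** Intersecting $C$ with a ball about a common fixed point, we may assume that $C$ is weakly compact. By strict convexity, $C_0=T(e)C=F(T(e))$ is closed and convex. Every $T(s)$ maps $C$ into $C_0$. Its restriction to $C_0$ has a nonexpansive inverse, so it is an isometry, and it is affine by strict convexity.

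Since $T_{\mu_n}C\subset C_0$, we have ${\rm dist}(x_{n+1},C_0)\le\alpha_n{\rm dist}(x_n,C_0)$. Given $\varepsilon>0$, we can therefore choose $m$ and $z_m\in C_0$ with $\|x_m-z_m\|<\varepsilon$. By Theorem 4.2, the sequence $z_{n+1}=T_nz_n$, $n\ge m$, converges strongly to a common fixed point. The $T_n$ are nonexpansive, so $\|x_n-z_n\|<\varepsilon$ for $n\ge m$. As $\varepsilon$ is arbitrary, $\{x_n\}$ is Cauchy and its limit is a common fixed point. □

**Corollary 4.4.** *Let $T$ and $U$ be affine isometries of a weakly compact convex set $C$ onto itself with $TU=UT^2$. Let $V_n$ be arbitrary elements of the group they generate, and assume* (2). *Then, for every $x_1\in C$, the sequence*

$$x_{n+1}=\alpha_nx_n+\frac{1-\alpha_n}{n4^n}\sum_{i=0}^{n-1}\sum_{j=0}^{4^n-1}U^iT^jV_nx_n$$

*converges strongly to a common fixed point of $T$ and $U$.*

**Proof.** The group $G=\langle a,b\mid ab=ba^2\rangle$ is the solvable group of transformations of $\mathbb R$ generated by $a(r)=r+1$ and $b(r)=r/2$. It acts on $C$ by $a\mapsto T$ and $b\mapsto U$. Put $F_n=\{b^ia^j:0\le i<n,\ 0\le j<4^n\}$. Since $ab^i=b^ia^{2^i}$, the uniform mean $\mu_n$ on any right translate $F_ng_n$ satisfies

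$$\|\mu_n-l_a^*\mu_n\|\le2^{1-n},\qquad\|\mu_n-l_b^*\mu_n\|\le2/n.$$

So $\{\mu_n\}$ is left regular, and Theorem 4.2 applies. □

The next example shows that Theorem 4.2 does not follow from a mean ergodic theorem. It uses a space of Schreier type and conjugating elements like the switching elements of [9].

**Example 4.5.** Let $G$ and $F_n$ be as in the last proof. Conjugation by $r\mapsto2^m(r+m)$ carries $r\mapsto\beta r+c$ to

$$r\mapsto\beta r+2^m\big(c+m(1-\beta)\big).$$

Unless $(\beta,c)=(1,0)$, these conjugates leave every finite set as $m\to\infty$. So we can choose $A_n=F_ng_n$ inductively with the sets $A_n^{-1}A_n\setminus\{e\}$ pairwise disjoint.

Let $\Omega$ consist of all subsets of the sets $sA_n$, where $s\in G$ and $n\ge1$. Two distinct points lie together in only finitely many of the sets $sA_n$. Hence $\Omega$ is closed in $\{0,1\}^G$. The group acts isometrically on $E=C(\Omega)$ by $(T(s)v)(A)=v(s^{-1}A)$, and the functions $v_t(A)=1_A(t)$ satisfy $T(s)v_t=v_{st}$.

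All members of $\Omega$ are finite. So $v_t\to0$ pointwise, and hence weakly, as $t$ leaves finite sets. Thus $C=\overline{\rm co}\{v_t:t\in G\}$ is weakly compact and $Pv_e=0$. For the uniform means $\mu_n$ on $A_n$,

$$\|T_{\mu_n}v_e\|=(T_{\mu_n}v_e)(A_n)=1.$$

Since $0\le(T_{\mu_n}v_e)(A)\le|A|/|A_n|$, these averages converge to $0$ weakly but not strongly. By Theorem 4.2, the iterates (1) with the same means and $x=v_e$ converge strongly.

**5. Failure of strong convergence.** Amenability alone does not suffice. Let the finitely supported permutations of $\mathbb N$ permute the standard basis $\{v_n\}$ of $\ell^2$, and let $\mu_n$ be uniform on the coset ${\rm Sym}\{1,\dots,n\}\,(n+1\ \ n+2)$. With $\alpha_n=0$ and $x_1=v_2$, we get $x_n=v_{n+1}$. This is in the spirit of the examples in [3]. We now give a general obstruction, and then an example that works for all coefficients satisfying (2).

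A group $G$ is *mixed identity-free* if, for any finitely many nontrivial elements of $G*\langle z\rangle$, some substitution $z=g\in G$ leaves them all nontrivial; see [12, Section 5]. Jacobson [14] constructed finitely generated elementary amenable groups of this kind. So the next theorem shows that Theorem 4.2 does not extend to all finitely generated elementary amenable groups.

**Theorem 5.1.** *Let $G$ be a countable amenable mixed identity-free group. Then $G$ acts as an affine isometry group on some weakly compact convex set for which the conditions of Theorem* 3.4 *fail.*

**Proof.** Take left Følner sets $F_n$ and put

$$\phi_n(s)=\frac1n1_{\{e\}}(s)+\Big(1-\frac1n\Big)\frac{|sF_n\cap F_n|}{|F_n|}.$$

These functions are symmetric, finitely supported and positive definite. They satisfy $\phi_n(e)=1$ and tend to $1$ pointwise.

Let $\Gamma=G_1*G_2*\cdots$ be a free product of copies of $G$, and let $\Gamma_n=G_1*\cdots*G_n$. For a reduced word $w=s_1\cdots s_k$ with $s_i\in G_{n_i}$, put

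$$\phi(w)=\prod_i\phi_{n_i}(s_i),\qquad\ell(w)=\sum_i\frac{|s_i|_{n_i}}{n_i}.$$

Here $|\cdot|_n$ is the word length, possibly infinite, with respect to the support of $\phi_n$. By Bożejko [5], such a free product $\phi$ of normalized positive definite functions is positive definite. So $\phi(w)=\langle U(w)\xi,\xi\rangle$ for a unitary representation $U$ and a unit vector $\xi$.

Put $Y=\{\phi>1/2\}$ and $V=\{\ell\le4\}$. The set $Y$ is symmetric and contains the identity. For $w\in Y$ we have $|s_i|_{n_i}=1$ and $\prod(1-1/n_i)>1/2$, so $\ell(w)<1$. Since $\ell$ is subadditive, $Y^4\subset V$. Moreover, $V\cap\Gamma_n$ is finite, and $V$ contains all subwords of its elements.

We construct a homomorphism $\pi:\Gamma\to G$, given on $G_n$ by $s\mapsto g_nsg_n^{-1}$, whose kernel meets $V$ only in the identity. Suppose this has been done on $\Gamma_{n-1}$. Extend $\pi$ to a homomorphism $\Gamma_n\to G*\langle z\rangle$ by $s\mapsto zsz^{-1}$ on $G_n$. By the inductive hypothesis and the normal form in free products, the nontrivial elements of $V\cap\Gamma_n$ have nontrivial images. We choose $g_n$ so that they remain nontrivial under $z=g_n$. The resulting $\pi$ is onto $G$ and is injective on $Y^2$.

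Put $\psi=\max\{2\phi-1,0\}$ and

$$u(s)=\max\{\psi(w):\pi(w)=s\}\qquad(s\in G).$$

Each fibre of $\pi$ contains at most one point where $\psi>0$. Hence $u(e)=1$ and $0\le u(s)=u(s^{-1})<1$ for $s\ne e$.

We check the double limit condition in (C). Suppose that $c=\lim_i\lim_ju(s_it_j)$ and $c'=\lim_j\lim_iu(s_it_j)$ exist. By symmetry, it suffices to prove $c'\ge c$ when $c>0$. Passing to subsequences, we may assume that $s_it_j=\pi(w_{ij})$ with $w_{ij}\in Y$ whenever $i\le j$. The element $v_i=w_{ij}w_{1j}^{-1}\in Y^2$ has image $s_is_1^{-1}$, so it does not depend on $j\ge i$. Consequently,

$$u(s_it_j)\ge\psi(v_iw_{1j})\quad\text{for all }i,j,$$

with equality for $i\le j$. Along subsequences for which $U(v_i)^{-1}\xi$ and $U(w_{1j})\xi$ converge weakly, the iterated limits of the right side agree. Thus $c'\ge c$.

It follows that $C=\overline{\rm co}\{r_su:s\in G\}\subset B(G)$ is weakly compact. Let $T(s)=r_s$ and define $f\in L$ by $f(v)=v(e)-p(e)$. This function is not invariant, since $u$ is not constant.

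For $t\in G$, let $t^{(n)}$ be its copy in $G_n$. Then

$$\|f\cdot g_nt-f\cdot g_n\|=\sup_{s\in G}|u(g_ntg_n^{-1}s)-u(s)|\le\sup_{w\in\Gamma}|\psi(t^{(n)}w)-\psi(w)|\le2\sqrt{2-2\phi_n(t)}.$$

The right side tends to $0$. So $f\in Z$, and condition (c) of Theorem 3.4 fails. □

We finally return to Hilbert spaces. Let $(X,\sigma)$ be a Sturmian subshift. It is minimal and has a unique invariant probability $m$, which is nonatomic. Its topological full group consists of the homeomorphisms of $X$ that are locally powers of $\sigma$. Let $G$ be the commutator subgroup of this group. Then $G$ is finitely generated and simple by Matui [17], and amenable by Juschenko and Monod [15]. It acts orthogonally on $H=L^2(X,m)$ by $T(s)u=u\circ s^{-1}$.

We record two facts, both proved by standard methods of ergodic theory.

**Lemma 5.2.** (i) *If $u,v\in H$ have the same distribution, then $\inf_{s\in G}\|T(s)u-v\|=0$.*

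(ii) *There are independent standard Gaussian variables $\xi_k\in H$ with $\|T(s)\xi_k-\xi_k\|\to0$ for every $s\in G$.*

**Proof.** (i) Composing $u$ and $v$ with the same step function, we may assume that they take values in a finite set $R$. Given $\varepsilon>0$, choose locally constant $R$-valued functions $u',v'$ that differ from $u,v$ on sets of measure less than $\varepsilon$.

Using first returns to a small clopen set, partition $X$ into finitely many clopen towers $A,\sigma A,\dots,\sigma^{h-1}A$, with heights $h\ge N$, such that $u'$ and $v'$ are constant on each level. Take $N$ large. By unique ergodicity, for each $c\in R$ the numbers of levels of a tower on which $u'=c$ and on which $v'=c$ differ by at most $4\varepsilon h$.

So some permutation of the levels carries $u'$ to $v'$ on all but $4\varepsilon|R|h$ levels. At the cost of two more levels we may make it even. Moving the levels by powers of $\sigma$ then gives an element of $G$, since the alternating group is the commutator subgroup of the symmetric group. The product $s$ of these elements over all towers satisfies

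$$m\{T(s)u\ne v\}\le2\varepsilon+4\varepsilon|R|+2/N.$$

Since $u$ and $v$ are bounded, (i) follows.

(ii) By Dye's theorem [8], all ergodic measure preserving automorphisms of nonatomic standard probability spaces are orbit equivalent. Comparing $\sigma$ with the dyadic odometer, we obtain independent fair bits $\beta_i$ on $X$ such that, off a null set, any two points of one orbit differ in only finitely many bits.

Split $\mathbb N$ into disjoint infinite sets $J_k$, and let $\xi_k$ be a standard Gaussian function of $(\beta_i)_{i\in J_k}$. For $s\in G$, the differences $T(s)\xi_k-\xi_k$ are eventually zero at almost every point. They are bounded in $L^4$, so they tend to $0$ in $L^2$. □

The last proof moves the iterates slowly along successive quarter circles, a device familiar from Hundal's example [13].

**Theorem 5.3.** *Let the finitely generated simple amenable group $G$ act on the closed unit ball $C$ of $H$ as above. For every sequence $\{\alpha_n\}$ satisfying* (2), *there are $x\in C$ and a regular sequence of finite means such that the iterates* (1) *converge weakly to $0$ and $\|x_n\|\ge1/2$ for all $n$. Nevertheless, $T_{\mu_n}y\to Py$ strongly for every $y\in C$.*

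**Proof.** Divide $\mathbb N$ into consecutive finite intervals $I_k$, $k\ge1$, with

$$b_k=\sum_{n\in I_k}(1-\alpha_n)\ge2^{k+3}.$$

Put $\tau_k=\pi/(2b_k)$ and $\varepsilon_k=2^{-k-2}/(5|I_k|)$. Let $\{\lambda_k\}$ be a regular sequence of finite means. After passing to a subsequence of the variables in Lemma 5.2(ii), the curves

$$c_k(\theta)=\xi_k\cos\theta+\xi_{k+1}\sin\theta$$

satisfy $\|T_{\lambda_k}c_k(\theta)-c_k(\theta)\|\le\varepsilon_k$ for all real $\theta$.

For $n\in I_k$, put

$$\theta_n=\tau_k\sum_{j\in I_k,\ j<n}(1-\alpha_j),\qquad y_n=c_k(\theta_n),\qquad y_n'=c_k(\theta_n+\tau_k).$$

Then $y_{n+1}=c_k(\theta_n+(1-\alpha_n)\tau_k)$. This also holds at the last index of $I_k$, because $c_k(\pi/2)=c_{k+1}(0)$. Since $\|c_k''\|=1$, Taylor's formula gives

$$\|\alpha_ny_n+(1-\alpha_n)y_n'-y_{n+1}\|\le\tfrac12(1-\alpha_n)\tau_k^2.$$

Both $y_n$ and $y_n'$ are standard Gaussian. By Lemma 5.2(i), there is $g_n\in G$ with $\|T(g_n)y_n-y_n'\|\le\varepsilon_k$. The means $\mu_n=\lambda_k*\delta_{g_n}*\lambda_k$, $n\in I_k$, form a regular sequence, and $\|T_{\mu_n}y_n-y_n'\|\le3\varepsilon_k$. Therefore

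$$\sum_{n\ge1}\|T_ny_n-y_{n+1}\|\le\sum_{k\ge1}\Big(\frac{\pi^2}{8b_k}+3\varepsilon_k|I_k|\Big)\le\frac{\pi^2}{64}+\frac14<\frac12.$$

Take $x=y_1=\xi_1$. Since the $T_n$ are nonexpansive, $\|x_n-y_n\|<1/2$, and so $\|x_n\|\ge1/2$. By Lemma 5.2(i), $C_x$ contains the orthonormal sequence $\{\xi_k\}$, and hence contains $0$. Thus $Px=0$, and Lemma 2.1 gives weak convergence to $0$.

Finally, let $y\in C$. Regularity gives $\|T_{\mu_n}T(s)y-T_{\mu_n}y\|\to0$ for every $s\in G$. Taking convex combinations and limits, we get $\|T_{\mu_n}z-T_{\mu_n}y\|\to0$ for all $z\in C_y$. The choice $z=Py$ completes the proof. □

Theorem 3.4 decides the question for each individual action of a countable amenable group. We do not know whether property (W) is also necessary for such a group to satisfy the conclusion of Theorem 4.2 in all its actions.

**References**

[1] Atsushiba, S., N. Shioji and W. Takahashi, *Approximating common fixed points by the Mann iteration procedure in Banach spaces*, J. Nonlinear Convex Anal. **1** (2000), 351–361.

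[2] Atsushiba, S. and W. Takahashi, *Approximating common fixed points of nonexpansive semigroups by the Mann iteration process*, Ann. Univ. Mariae Curie-Skłodowska Sect. A **51** (1997), no. 2, 1–16.

[3] Björklund, M. and A. Fish, *Ergodic theorems for coset spaces*, J. Anal. Math. **135** (2018), 85–122; arXiv:1408.6692.

[4] Bourgain, J., *Strongly exposed points in weakly compact convex sets in Banach spaces*, Proc. Amer. Math. Soc. **58** (1976), 197–200.

[5] Bożejko, M., *Positive definite functions on the free group and the noncommutative Riesz product*, Boll. Un. Mat. Ital. A (6) **5** (1986), 13–21.

[6] Derriennic, Y., *Lois "zéro ou deux" pour les processus de Markov. Applications aux marches aléatoires*, Ann. Inst. H. Poincaré Sect. B **12** (1976), 111–129.

[7] Dotson, W. G., Jr., *On the Mann iterative process*, Trans. Amer. Math. Soc. **149** (1970), 65–73.

[8] Dye, H. A., *On groups of measure preserving transformations. I*, Amer. J. Math. **81** (1959), 119–159.

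[9] Frisch, J., Y. Hartman, O. Tamuz and P. Vahidi Ferdowsi, *Choquet–Deny groups and the infinite conjugacy class property*, Ann. of Math. **190** (2019), 307–320.

[10] Genel, A. and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[11] Grothendieck, A., *Critères de compacité dans les espaces fonctionnels généraux*, Amer. J. Math. **74** (1952), 168–186.

[12] Hull, M. and D. Osin, *Transitivity degrees of countable groups and acylindrical hyperbolicity*, Israel J. Math. **216** (2016), 307–353.

[13] Hundal, H. S., *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[14] Jacobson, B., *A mixed identity-free elementary amenable group*, Comm. Algebra **49** (2021), 235–241.

[15] Juschenko, K. and N. Monod, *Cantor systems, piecewise translations and simple amenable groups*, Ann. of Math. **178** (2013), 775–787.

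[16] Mann, W. R., *Mean value methods in iteration*, Proc. Amer. Math. Soc. **4** (1953), 506–510.

[17] Matui, H., *Some remarks on topological full groups of Cantor minimal systems*, Internat. J. Math. **17** (2006), 231–251.

[18] Namioka, I. and E. Asplund, *A geometric proof of Ryll-Nardzewski's fixed point theorem*, Bull. Amer. Math. Soc. **73** (1967), 443–445.

[19] Suzuki, T., *Common fixed points of commutative semigroups of nonexpansive mappings*, arXiv:math/0404428.

[20] Wiegold, J., *Transitive groups with fixed-point free permutations*, Arch. Math. (Basel) **27** (1976), 473–475.
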